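# Beyond Rounding: Lower Bounds for FLOP-Aware Magnitude Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FALCON framework prunes a neural network under budgets on nonzero weights (NNZ) and floating-point operations (FLOPs). Its basic step is an integer program on $p$ weights that fall into $L$ groups of equal FLOP cost. FALCON sorts each group, solves a relaxation, and rounds. We study the cost of shrinking its bound on the rounding gap by a factor $\eta$. Let $K=\min\{p,2^L,\eta^{-1/3}\}$. We prove that deterministic algebraic computation trees need depth $\Omega(p\log K)$, and that randomized algorithms need $\Omega(K)$ probes of the sorted groups. Both bounds hold with a FLOP budget alone and with costs that are powers of four. With $\log_2p$ groups, exact pruning therefore takes $\Omega(p\log p)$ operations, and $\Omega(p)$ probes even when sorting is free. For a FLOP budget alone and such costs, we match the probe bound up to a factor $O(L^2\log^2p)$. For both budgets and arbitrary costs, the optimal tree depth is $\Theta(p\log(1/\eta))$ when $\max\{2^{-L},1/p\}\le\eta\le1/L$.

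## 1 INTRODUCTION

Magnitude pruning under an NNZ budget is a selection problem and takes linear time. A FLOP budget turns it into a knapsack problem, but one with considerable structure. The cost of a convolutional weight is the number of positions in the output of its layer. There are thus few distinct costs, and each stride-two layer divides the cost by four.

Meng et al. (2024) exploit the small number of costs in FALCON. After $O(p\log p)$ preprocessing, they solve the dual of the relaxation to accuracy $\varepsilon$ in time $O(L\log^2p\log(1/\varepsilon))$. From an optimal dual solution they obtain a mask with relative gap at most $\Gamma=\max\{L/S,L_f/F\}$. Here $S$ and $F$ are the budgets and $L_f$ is the sum of the distinct costs. Their discussion of convergence calls for increasingly accurate solutions of the integer program. This raises the question of whether the gap can be removed at a comparable cost.

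Earlier work might suggest that it can. Selection from $L$ sorted lists takes $\Theta(L\log(2p/L))$ comparisons (Frederickson and Johnson, 1982). Knapsack with separable concave profits has an approximation scheme (Hochbaum, 1995). Knapsack with divisible sizes is solvable in $O(p\log p)$ time (Hartmann and Olmstead, 1993), remains polynomial with multiplicities given in binary (Verhaegh and Aarts, 1997), and has an explicitly known polytope (Pochet and Weismantel, 1998).

The stronger lower bounds that we know of concern other settings. Exponential query bounds for integer convex optimization use functions that are not separable (Basu, 2023; Kerger, 2026). The quadratic algebraic bound for knapsack treats the item sizes as the input (Ben-Or, 1983), whereas here they are fixed by the architecture.

In this paper, we show that the gap cannot be removed cheaply. The reason is a short construction: $n$ groups with costs in ratio $1:4:\cdots:4^{n-1}$ can cancel the curvature of one further group at $2^n$ different sparsity levels.

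**Contributions** Our results are as follows.

- We prove an $\Omega(p\log K)$ bound for deterministic algebraic computation trees. In this model, it implies that the algorithm of Hartmann and Olmstead is optimal. The same proof shows that the $p\log(1/\varepsilon)$ term in the knapsack scheme of Lawler (1979) is necessary for $\varepsilon\ge1/p$.
- We prove that randomized algorithms need $\Omega(K)$ probes of the sorted groups, and $\Omega(K)$ bits of communication if the groups are stored on two machines.
- We give an algorithm with $O(KL^2\log^2p)$ probes for a FLOP budget alone, when consecutive costs have integer ratios of at least four. Hence the base $2$ and the exponent $1/3$ are both correct in this setting. For both budgets and arbitrary costs, we match the base $2$, and we match the tree bound in the range stated in the abstract.
- We show that combining the two budgets is NP-hard for power-of-four costs when multiplicities are given in binary.

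These are asymptotic results about the projection step, and they do not address the test accuracy of pruned networks. The upper bounds count probes or tree depth rather than running time.

## 2 PROBLEM FORMULATION

There are $p\ge2$ weights. Weight $i$ has a score $I_i\ge0$ (its squared magnitude) and a cost $f(i)>0$. The costs take $L$ distinct values $f_1<\dots<f_L$, which define the groups. A *mask* is a set $Z$ of retained weights. Write $Q(Z)=\sum_{i\in Z}I_i$ and $f(Z)=\sum_{i\in Z}f(i)$. The problem is

$$Q^*=\max\{Q(Z):\ f(Z)\le F,\ |Z|\le S\}.\tag{ILP}$$

The *loss* of a mask is the total score it prunes. The *density* of a weight is $I_i/f(i)$.

**The structure of the costs** An instance is *strided* if each ratio $f_{j+1}/f_j$ is an integer and is at least $4$. Powers of four are an example. So are the costs $1,7^2,14^2,28^2,56^2,112^2$ of ResNet50. An instance is *FLOP-only* if $S$ is at least the number of weights.

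**Accuracy goal** For $0\le\eta\le1$, a feasible mask is *$\eta$-accurate* if

$$Q^*-Q(Z)\le\eta\,\Gamma\,Q^*,\qquad \Gamma=\max\{L/S,\ L_f/F\},\qquad L_f=\textstyle\sum_jf_j.$$

FALCON's guarantee is $\eta=1$, and $\eta=0$ asks for an optimal mask. Statements about $\eta$-accuracy refer to instances with $\Gamma\le1/2$. Throughout,

$$K=\min\{p,\ 2^L,\ \eta^{-1/3}\}.$$

**Models of computation** Costs, group sizes and budgets are known in advance, and the scores are the input.

- An *algebraic computation tree* receives the unsorted scores. Each step is a comparison or one of $+,-,\times,\div,\sqrt{\ }$, with arbitrary real constants allowed. Each leaf is labeled with a mask. There is no floor operation.
- In the *probe model*, sorting and prefix sums are free. A probe $(j,k)$ returns the $k$-th largest score in group $j$ and the sum of the $k$ largest. The output is the number of weights to keep in each group. This is the information that FALCON's preprocessing provides.

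**A motivating example** Take a group of unit cost with $m$ copies of each score $1,\dots,7$. Add three groups with costs $m,4m,16m$ and scores $m\cdot\{1,\dots,7\}$, $8m\cdot\{1,2,3\}$ and $\{64m\}$. Suppose that $21m$ FLOPs must be removed. Each column below lists numbers of weights to prune, smallest scores first.

| Cost | | | | | | | | |
|---|---|---|---|---|---|---|---|---|
| $1$ | $0$ | $m$ | $2m$ | $3m$ | $4m$ | $5m$ | $6m$ | $7m$ |
| $m$ | 1 | 0 | 3 | 2 | 5 | 4 | 7 | 6 |
| $4m$ | 1 | 1 | 0 | 0 | 3 | 3 | 2 | 2 |
| $16m$ | 1 | 1 | 1 | 1 | 0 | 0 | 0 | 0 |

Every column removes exactly $21m$ FLOPs and has loss $73m$, which is optimal. The optimal masks are spread over the whole first group, so a small change anywhere in that group can decide among them.

## 3 LOWER BOUNDS FOR PRUNING UNDER A FLOP BUDGET

### 3.1 A Family with Exponentially Many Ties

Let $n\ge3$, $q=2^n$ and $h\ge2$, and let $m\ge4$ be a power of four. The instance $\mathcal H(n,m,h)$ has groups numbered $0,\dots,n$.

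- Group $0$ has cost $1$ and contains $m$ copies of each score $1,\dots,q-1$.
- Group $j\ge1$ has cost $m4^{j-1}$ and scores $m8^{j-1}r$ for $r=1,\dots,2^{n-j+1}-1$.
- Group $n$ has $h$ further weights of score $2m8^{n-1}$. They serve only to make $\Gamma$ small.

We let $S$ be the number of weights, and $F$ the total cost minus $m(4^n-1)/3$. Suppose a mask prunes $x_j$ weights from group $j$, and put $t=\lfloor x_0/m\rfloor$. The mask is feasible if and only if

$$t+\sum_{j=1}^n4^{j-1}x_j\ \ge\ \frac{4^n-1}{3}.\tag{1}$$

Write $T(y)=y(y+1)/2$ and $\Lambda=(8^n-1)/7$. Let $t\oplus1$ be $t$ with its last binary digit flipped.

**Lemma 3.1.** *Fix an integer $0\le t<q$. Subject to (1), the least score that can be pruned from groups $1,\dots,n$ is $m(\Lambda-T(t))$. If $x_1\ne t\oplus1$, the score pruned from these groups is at least $m(\Lambda-T(t)+1)$.*

The loss of a single group is convex in the number of pruned weights. The lemma shows that $n$ groups together can have a loss that is a concave parabola on $2^n$ consecutive points. It rests on the classical identities

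$$T(2y)+T(2y+1)=(2y+1)^2=8T(y)+1.\tag{2}$$

Now give group $0$ arbitrary nonnegative scores, and let $P(k)$ be the sum of the $k$ smallest. By the lemma,

$$\text{optimal loss}=m\Lambda+\min_{0\le t<q}\{P(mt)-mT(t)\}.\tag{3}$$

For the original scores, all $q$ values of $t$ tie.

### 3.2 Theoretical Results

**Theorem 3.2.** *Let $K$ exceed a sufficiently large absolute constant. Consider finding an $\eta$-accurate mask for FLOP-only instances with at most $p$ weights, at most $L$ groups, and costs that are powers of four. In the worst case:*

*(a) a deterministic algebraic computation tree needs depth $\Omega(p\log K)$;*

*(b) a randomized algorithm with success probability $2/3$ needs $\Omega(K)$ probes;*

*(c) if one machine holds the cheapest group, another holds the rest, and each must output its part of the mask, then success probability $2/3$ requires $\Omega(K)$ bits of communication.*

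*The hard instances have $\Gamma=O((\log K)/p)$.*

On these instances, the relaxation can be solved with $O(p)$ operations or $O(L\log^2p)$ probes. Part (b) shows that FALCON's two guarantees cannot be improved much together. Once $L\ge\log_2p$, a number of probes polynomial in $L$ and $\log p$ either is $\Omega(p)$ or improves the gap bound only by a factor polynomial in $L$ and $\log p$. Part (c) shows that the obstacle persists under arbitrary preprocessing of each group.

The same proof applies to ordinary relative error.

**Corollary 3.3.** *Let $\min\{p,1/\varepsilon\}$ be sufficiently large. Deterministic algebraic computation trees need depth $\Omega(p\log\min\{p,1/\varepsilon\})$ to find a $(1-\varepsilon)$-approximate solution of 0–1 knapsack with at most $p$ items, even when the sizes are fixed powers of four.*

The second budget adds a computational obstacle, which is present even when all scores in a group are equal.

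**Proposition 3.4.** *Suppose each group is given by its cost, its size and one common score, all in binary. Then computing $Q^*$ is NP-hard, even when all costs are powers of four.*

With either budget alone this version is polynomial, by sorting or by Verhaegh and Aarts (1997). The proofs for this section are in Appendix A.

## 4 MATCHING UPPER BOUNDS

### 4.1 Strided Costs under a FLOP Budget

**Theorem 4.1.** *For strided FLOP-only instances, a deterministic algorithm finds an $\eta$-accurate mask with $O(KL^2\log^2p)$ probes.*

Order the weights by decreasing density, breaking ties by group and then by rank. A *node* $(j,B)$ is the subproblem on groups $1,\dots,j$ with budget $B\ge0$. Its relaxation is solved greedily in this order. We use the following notation for the greedy solution.

- $U_j(B)$ is its value, which is concave in $B$.
- The *price* $\mu_j(B)$ is the right derivative of $U_j$. It equals the density of the first weight not fully taken, or $0$ if there is none.
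- $\kappa$ is the possibly fractional number of weights taken from group $j$.

The *children* of the node keep the $k\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$ best weights of group $j$, provided $kf_j\le B$, and continue with $(j-1,B-kf_j)$. The full tree contains an optimal mask (Lemma B.1). Algorithm 1 explores only part of it.

> **Algorithm 1: Truncated branching with an integer parameter $r\ge0$**
>
> 1. Set $G=\mu_L(F)f_L$, $\theta=4^{-r}G$ and $\delta=2^{-r}$. If $G=0$, return the weights fully taken by the greedy solution.
> 2. Starting from $(L,F)$, process the levels $j=L,\dots,0$. A node stores its choices in the groups above $j$ and their value $v$. Among copies of a node, keep one with the largest $v$.
> 3. Discard a node if $v+U_j(B)<U_L(F)-G$. Expand a surviving node if $j\ge1$ and $\mu_j(B)f_j>\theta$. The other surviving nodes are leaves.
> 4. Round the scores that are at most $3\theta$ down to a geometric grid of ratio $1+\delta$.
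> 5. Use the rounded scores to correct the greedy solution at each leaf, as specified in Appendix B.1, and return the best estimate.

We show that each level has $O(2^r)$ nodes. One rounding is shared by all leaves, and the final error is $O(\delta\theta)=O(8^{-r}G)$. This is the source of the exponent $1/3$.

### 4.2 Both Budgets and Arbitrary Costs

**Theorem 4.2.** *Consider (ILP) with arbitrary costs and budgets.*

*(a) An optimal mask can be found with $O(2^LL^2\log p)$ probes.*

*(b) For $0<\eta\le1$, an algebraic computation tree of depth $O(p\log(2L/\eta))$ finds an $\eta$-accurate mask.*

Part (a) is the centerpoint method of Basu and Oertel (2017), and part (b) uses standard rounding of reduced costs. We include them to show that Theorem 3.2 is tight for the full problem. For large $L$ and $\max\{2^{-L},1/p\}\le\eta\le1/L$, the optimal tree depth is $\Theta(p\log(1/\eta))$. Exact solution takes $\min\{p,2^L\}$ probes, up to a factor $O(L^2\log p)$. The proofs are in Appendix B.

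## 5 Conclusions and Discussion

Removing FALCON's rounding gap is expensive even for power-of-four costs. In the worst case, each further group doubles the number of probes needed, up to the polynomial factors above, until a constant fraction of the input must be read. For small $L$ the results are favorable. ResNet50 has $L=6$, so Lemma B.1 solves its FLOP-only problem exactly with at most $63$ relaxations.

Two questions remain open. We do not know the correct exponent of $1/\eta$ in the probe complexity when both budgets are active. We also do not know whether randomized trees can solve the exact problem with power-of-four costs in depth $o(p\log p)$.

## A Proofs of the Results in Section 3

### A.1 Proof of Lemma 3.1

*The value is attained.* Put $y_j=\lfloor t/2^j\rfloor$ and $x_j=y_{j-1}\oplus1\le2^{n-j+1}-1$. Then $\{y_{j-1},x_j\}=\{2y_j,2y_j+1\}$, so by (2),

$$y_{j-1}+x_j=4y_j+1,\qquad T(y_{j-1})+T(x_j)=8T(y_j)+1.$$

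Multiply these by $4^{j-1}$ and $8^{j-1}$ respectively, and sum over $j$. Since $y_n=0$, (1) holds with equality, and pruning the smallest scores costs $m\sum_j8^{j-1}T(x_j)=m(\Lambda-T(t))$.

*The lower bound.* Let $x$ satisfy (1). If $x_n\ge2$, the pruned score is at least $3m8^{n-1}\ge m(\Lambda+1)$, and we are done. Otherwise it is at least $m\sum_j8^{j-1}T(x_j)$.

Now define $y_0=t$ and $y_j=\lfloor(y_{j-1}+x_j-1)/4\rfloor$. By induction, $y_j\ge-1$ and

$$y_j=\Big\lfloor4^{-j}\Big(t+\sum_{i\le j}4^{i-1}(x_i-1)\Big)\Big\rfloor .$$

Thus (1) gives $y_n\ge0$. Let $\Psi(y)=T(y)$ for $y\ge0$, and $\Psi(-1)=-1/7$. We claim that

$$\Psi(y_{j-1})+T(x_j)\ge8\Psi(y_j)+1.\tag{4}$$

There are three cases.

- If $y_j=-1$, the right side is $-1/7$ and the claim is immediate.
- If $y_j\ge0$ and $y_{j-1}\ge0$, then $y_{j-1}+x_j\ge4y_j+1$. On the nonnegative integers, $T$ is strictly increasing and strictly convex. So (2) gives (4), with equality only if $\{y_{j-1},x_j\}=\{2y_j,2y_j+1\}$.
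- If $y_j\ge0$ and $y_{j-1}=-1$, then $x_j\ge4y_j+2$. Hence $T(x_j)\ge(2y_j+1)(4y_j+3)\ge(2y_j+1)^2+2$, which gives (4).

Multiplying (4) by $8^{j-1}$ and summing yields

$$T(t)+\sum_j8^{j-1}T(x_j)\ge\Lambda.$$

Since $y_0\ge0$, equality in (4) for $j=1$ can occur only in the second case, and it forces $x_1=t\oplus1$. For any other $x_1$, the last inequality is therefore strict. Both of its sides are integers, so they differ by at least $1$. ∎

### A.2 An auxiliary result

We use the following theorem of Ben-Or (1983): *a subset of $\mathbb R^H$ decided by an algebraic computation tree of depth $d$ has at most $2^{O(d+H)}$ connected components.*

Approximation can make the relevant set connected, so we apply this theorem to its sections. Counting through sections is in the spirit of Vitushkin's covering bounds (see Yomdin and Comte, 2004). A *half-integer* is an element of $\mathbb Z+\frac12$.

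**Lemma A.1.** *Let $R\ge1$ be an integer, and let $W\subseteq[0,R]^H$ be decided by a tree of depth $d$. Suppose every point of $W$ has at most $H/2$ half-integer coordinates. Then $|W\cap\mathbb Z^H|\le2^{O(d+H)}R^{H/2}$.*

*Proof.* Take $g\in W\cap\mathbb Z^H$. Among the points of $W$ in the cube $g+[-\frac12,\frac12]^H$, choose $x$ with the most half-integer coordinates, and let $J$ be the set of these coordinates. Let $E$ be the affine subspace that fixes the coordinates in $J$ at their values in $x$. Let $V$ be the component of $W\cap E$ containing $x$.

Every $x'\in V$ satisfies $|x'_i-g_i|<\frac12$ for all $i\notin J$. Otherwise the connected set $V$ would meet the boundary of this open box in $E$. That would give a point of $W$ in the cube with more half-integer coordinates than $x$.

So $(E,V)$ determines $g$ outside $J$, and it leaves at most two choices for each coordinate in $J$. There are at most $2^HR^{H/2}$ choices of $E$. Fixing inputs does not increase the depth of the tree, so each $E$ admits at most $2^{O(d+H)}$ choices of $V$. ∎

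### A.3 Proof of Theorem 3.2 and Corollary 3.3

**Parameters.** Summing the costs in $\mathcal H(n,m,h)$ gives

$$F=\frac{m(q^2-1)}3+\frac{hmq^2}4\in\Big[\frac{hmq^2}4,\frac{hmq^2}2\Big],\qquad L_f=1+\frac{m(q^2-1)}3\le\frac{mq^2}3 .$$

All instances below have the costs, sizes and budgets of $\mathcal H(n,m,h)$, and all their densities are at most $q$. Hence

$$Q^*\le qF\le hmq^3/2.\tag{5}$$

Let $q=2^n$ be the largest power of two that is at most $K/16$. Let $m$ be the largest power of four with $mq\le p/4$, so that $m\ge4$ and $mq>p/16$. Let $h=\lfloor m(q-1)/(n+1)\rfloor\ge4$.

There are $n+1\le L$ groups and at most $mq+2q+h\le p$ weights. We have $(n+1)/S\le1/h$ and $L_f/F\le4/(3h)$. Thus $\Gamma\le4/(3h)$, which is at most $1/3$ and is $O((\log K)/p)$. By (5),

$$\eta\Gamma Q^*\le\eta mq^3\le m/8.$$

It therefore suffices to prove the three bounds for additive error $m/8$.

**Part (a).** Let $R=q/2$ and $H=mR$. For $b\in[0,R]^H$, give group $0$ the scores $2b_1,\dots,2b_H$, together with $m$ fixed copies of each of $2,4,\dots,q-2$.

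Let $b^0$ consist of $m/2$ zeros, $m$ copies of each of $1,\dots,R-1$, and $m/2$ copies of $R$. Let $\Pi$ be the set of its rearrangements. Then

$$|\Pi|\ge H!/(m!)^R\ge(R/e)^H.$$

For $b\in\Pi$, sort group $0$ increasingly and cut it into blocks of $m$ scores. For even $t$, block $t$ consists of copies of $t$. For odd $t$, it has equally many copies of $t-1$ and $t+1$. So $P(mt)=mT(t)$ for all $t$, and the optimal loss is $m\Lambda$ by (3).

Suppose a tree of depth $d$ has additive error at most $m/8$. Define $\phi(b)=\sum_iT(R-1-b_i)$. Let $W$ be the set of $b\in[0,R]^H$ such that $\phi(b)=\phi(b^0)$ and the tree returns a mask with loss at least $m\Lambda$. Then $\Pi\subseteq W$, and $W$ is decided in depth $d+O(H)$.

We check the hypothesis of Lemma A.1. Let $b\in W$. Its optimal loss is at least $m\Lambda-m/8$, so (3) gives $P(mt)\ge mT(t)-m/8$ for all $t$.

Fix $s\in\{1,\dots,R-1\}$. At least $m$ scores equal $2s$, so some position $mt$ of the sorted group holds the score $2s$. Therefore

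$$\sum_{i\in\text{group }0}(2s-I_i)_+=2smt-P(mt)\le m\big(2st-T(t)\big)+\frac m8\le mT(2s-1)+\frac m8 .$$

The last step maximizes over integers $t$. For $b^0$ we may take $t=2s$, and the left side is exactly $mT(2s-1)$. Subtracting cancels the fixed scores and gives

$$\sum_i(s-b_i)_+\le\sum_i(s-b^0_i)_++\frac m{16}.\tag{6}$$

For $\beta\in[0,R]$ with fractional part $\{\beta\}$, we have

$$\sum_{s=1}^{R-1}(s-\beta)_+=T(R-1-\beta)+\tfrac12\{\beta\}(1-\{\beta\}).$$

Indeed, the two sides agree at integers, and both are affine between consecutive integers. Summing (6) over $s$ and using $\phi(b)=\phi(b^0)$ gives

$$\sum_i\tfrac12\{b_i\}(1-\{b_i\})\le H/16 .$$

A half-integer coordinate contributes $1/8$, so there are at most $H/2$ of them.

Lemma A.1 now gives $(R/e)^H\le2^{O(d+H)}R^{H/2}$. For large $R$, this implies $d=\Omega(H\log R)=\Omega(p\log K)$.

**Part (b).** For $1\le s\le q-2$, obtain instance $s$ from $\mathcal H(n,m,h)$ as follows. In group $0$, subtract $1/2$ from every copy of $s$ and add $1/2$ to every copy of $s+1$. This preserves the order, lowers $P(ms)$ by $m/2$, and leaves every other $P(mt)$ unchanged. By Lemma 3.1, a mask with error at most $m/8$ must have $\lfloor x_0/m\rfloor=s$.

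A given probe distinguishes at most two of these instances from $\mathcal H(n,m,h)$. Fix the random bits of an algorithm that makes at most $r$ probes, and run it on $\mathcal H(n,m,h)$. It behaves identically on all but at most $2r$ of the instances, and that output is correct for at most one of them. Averaging over the random bits gives $\frac23(q-2)\le2r+1$. Hence $r=\Omega(K)$.

**Part (c).** Deciding whether two subsets of an $N$-element set intersect requires $\Omega(N)$ bits of randomized communication (Kalyanasundaram and Schnitger, 1992). Let the two machines hold $X,Y\subseteq\{2,\dots,q-3\}$, and let them modify $\mathcal H(n,m,h)$ as follows.

- For each $s\in X$, the first machine subtracts $1/4$ from the original copies of $s$ in group $0$, and adds $1/4$ to the original copies of $s+1$.
- For each $s$ with $s\oplus1\in Y$, the second machine subtracts $m/4$ from the $s$-th smallest score of group $1$, and adds $m/4$ to the next score.

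Both orders are preserved. By Lemma 3.1, a feasible mask has loss at least

$$m\Big(\Lambda+\mathbf 1[x_1\ne t\oplus1]-\tfrac14\mathbf 1[t\in X]-\tfrac14\mathbf 1[x_1\oplus1\in Y]\Big).$$

For every $t$, this bound is attained with $x_1=t\oplus1$. If $X\cap Y\ne\emptyset$, the optimal loss is thus $m(\Lambda-\frac12)$, and every mask with error at most $m/8$ has $t\in X\cap Y$. The machines can test this last condition with $n+2$ further bits. So finding the mask takes $\Omega(q)=\Omega(K)$ bits.

**Corollary 3.3.** Let $q$ be the largest power of two that is at most $\min\{p,\varepsilon^{-1/3}\}/16$. Choose $m$ as before and take $h=2$. Then (5) gives $\varepsilon Q^*\le m/8$, and the proof of part (a) applies. ∎

### A.4 Proof of Proposition 3.4

Given positive integers $w_1,\dots,w_r$, it is NP-hard to decide whether exactly $k$ of them have a prescribed sum $W\le\sum_iw_i$ (Garey and Johnson, 1979). Let $M$ be the least power of four with $M-1>3\sum_iw_i$, and put $B_i=(16M)^i$.

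For each $i$, create one heavy weight of cost $4MB_i$. Also create $M-w_i$ light weights of cost $4B_i$ and $4w_i$ light weights of cost $B_i$. The light weights have total cost $4MB_i$. Give each weight a score equal to its cost plus one, and set

$$F=\sum_i4MB_i,\qquad S=r+k(M-1)+3W.$$

Then $Q^*\le S+F$, with equality exactly when some mask exhausts both budgets.

On block $i$, a mask spends $B_i$ times an integer in $[0,8M]$. By uniqueness of expansions in base $16M$, it spends $F$ in total if and only if it spends $4MB_i$ on every block. In that case, each block keeps either its heavy weight alone or all of its $M+3w_i$ light weights.

If $J$ is the set of blocks of the second kind, the mask has size $r+|J|(M-1)+3\sum_{i\in J}w_i$. By the choice of $M$, this equals $S$ exactly when $|J|=k$ and $\sum_{i\in J}w_i=W$. All numbers have polynomial length. ∎

## B Proofs of the Results in Section 4

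### B.1 Proof of Theorem 4.1

The following lemma uses the usual exchange argument for divisible sizes.

**Lemma B.1.** *Consider a node $(j,B)$ of a strided instance, with $j\ge1$ and price $\mu$. Let $Z_0$ be the set of weights fully taken by its greedy solution.*

*(i) Some optimal mask for the node keeps $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$ weights of group $j$.*

*(ii) Some optimal mask $Z^*$ for the node satisfies $Q(Z_0\setminus Z^*)\le Q(Z^*\setminus Z_0)\le3\mu f_j$.*

*Proof.* Both claims are trivial if all weights fit, so assume that the greedy solution spends exactly $B$. Call groups $1,\dots,j-1$ *lower*. Any set of lower weights with cost at least $f_j$ has a subset of cost exactly $f_j$. To find it, add weights in order of decreasing cost. The remaining deficit is always a multiple of the next cost.

(i) Let $Z$ be an optimal mask whose count $k$ in group $j$ is closest to $\kappa$.

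Suppose $k\ge\kappa+1$. The lower weights that the greedy solution uses, fully or partly, and that $Z$ omits have total cost at least $f_j$. Their densities are at least $\mu$. Add a subset of cost $f_j$ to $Z$, and remove a weight of group $j$ outside $Z_0$. The value does not decrease.

Suppose $k\le\kappa-1$. Add a weight of group $j$ from $Z_0\setminus Z$, whose score is at least $\mu f_j$. The lower weights in $Z\setminus Z_0$ have density at most $\mu$. If they cost at least $f_j$ in total, remove a subset of cost $f_j$. Otherwise remove them all, which leaves a total cost of at most $(B-\kappa f_j)+(k+1)f_j\le B$. Again the mask stays feasible and its value does not decrease.

Both cases contradict the choice of $Z$, so $|k-\kappa|<1$.

(ii) By (i), some path of children down to level $0$ gives an optimal mask $Z^*$. Follow the fractional solution along this path. If group $i$ is rounded up, it gains cost less than $f_i$, and the coordinates below it only decrease. If it is rounded down, the groups below it gain cost less than $f_i$.

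The total gain is less than $\sum_{i\le j}f_i\le\frac43f_j$. Initially, less than $f_j$ is spent outside $Z_0$. Hence $f(Z^*\setminus Z_0)\le3f_j$, and these weights have density at most $\mu$. The other inequality follows from $Q(Z^*)\ge Q(Z_0)$. ∎

**Solving one relaxation.** This takes $O(L\log^2p)$ probes, by the selection method used in Meng et al. (2024, Appendix A.1). Keep an interval of candidates for the first weight not fully taken in each group. Use the weighted median of their midpoints as a pivot, and rank it in every group by binary search. Comparing the cost up to the pivot with $B$ discards a constant fraction of the candidates.

If $K=p$, read all scores. If $K=2^L$, explore the full tree, which has fewer than $2^L$ nodes above level $0$. It remains to treat $K=\eta^{-1/3}$. We run Algorithm 1 with the least $r$ such that $8^r\ge16/\eta$.

**Setup.** Let $\lambda=\mu_L(F)$, so $G=\lambda f_L$. Dropping the fractional weight shows that $Q^*\ge U_L(F)-G$. This settles the case $G=0$. If $G>0$, then $U_L(F)\ge\lambda F$, so $G\le\Gamma U_L(F)$. Since $\Gamma\le1/2$,

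$$G\le2\Gamma Q^*.\tag{7}$$

Call a node *good* if its stored choices extend to an optimal mask. The root is good, good nodes are never discarded, and merging copies preserves goodness. An expanded good node has a good child by Lemma B.1(i). So some leaf is good.

**Counting nodes.** For $\mu>0$, let $N_j(\mu)$ be the number of surviving nodes at level $j$ with price above $\mu$. The budgets at level $j<L$ are all congruent to $F$ modulo $f_{j+1}$. We first show that

$$N_{j-1}(\mu)\le2N_j(\mu)+1.\tag{8}$$

Let $M$ be the total cost of the weights in groups below $j$ that have density above $\mu$. A node $(j-1,B')$ has price above $\mu$ exactly when $B'<M$. If its parent $(j,B)$ has price at most $\mu$, then $B-\kappa f_j\ge M$, and so $B'>M-f_j$. At most one budget of level $j-1$ lies in $(M-f_j,M)$. This proves (8).

Next we show that

$$i<L\ \text{ and }\ \mu f_{i+1}\ge4G\quad\Longrightarrow\quad N_i(\mu)\le1.\tag{9}$$

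The hypothesis implies $\mu\ge4\lambda$. Suppose two such nodes have budgets $B$ and $B+\Delta$, where $\Delta\ge f_{i+1}$. Combine the stored choices of the first, of value $v$, with the greedy solution of the second. This is a fractional solution for budget $F+\Delta$. By concavity and the survival of the first node,

$$U_L(F)+\lambda\Delta\ \ge\ v+U_i(B+\Delta)\ \ge\ U_L(F)-G+\mu\Delta .$$

Thus $G\ge\frac34\mu f_{i+1}\ge3G$, a contradiction.

Now fix $j\ge1$, and put $\mu=\theta/f_j$ and $i=\min\{j+r,L\}$. If $i=L$, then $N_i(\mu)\le1$ trivially. Otherwise $f_{i+1}\ge4^{r+1}f_j$, and (9) gives the same bound. Iterating (8) gives $N_j(\mu)<2^{r+1}$. This is the number of nodes expanded at level $j$, so $O(2^rL)$ nodes are generated in all.

**Correcting the leaves.** Call a weight *small* if its score is at most $3\theta$. Form a grid from $0$ and the numbers $3\theta(1+\delta)^{-s}$, $s=0,1,\dots$, stopping at the first one that is at most $\delta\theta/p$. Round each small score down to this grid, and write $\tilde Q$ for sums of rounded scores. One binary search per group and grid point determines all rounded scores. Since $2^r=O(p)$, this takes $O(2^rL\log^2p)$ probes. Every set $A$ of small weights satisfies

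$$\tilde Q(A)\le Q(A)\le(1+\delta)\tilde Q(A)+\delta\theta.\tag{10}$$

At a leaf $(j,B)$, a *correction* adds to $Z_0$ a set $A^+$ of further small weights from groups $1,\dots,j$ and removes a set $A^-\subseteq Z_0$ of small weights. It must respect the budget $B$ and satisfy $\tilde Q(A^-)\le3\theta$. Over all leaves and corrections, we maximize the estimate

$$v+Q(Z_0)+\tilde Q(A^+)-\tilde Q(A^-).$$

This needs no further probes. By (10), the true value of any correction is at least its estimate minus $4\delta\theta$.

At a good leaf with $j\ge1$ we have $\mu_j(B)f_j\le\theta$. Lemma B.1(ii) and (10) then give a correction with estimate at least $Q^*-4\delta\theta$. At a good leaf of level $0$, the empty correction has estimate $Q^*$. By (7), the error is at most

$$8\delta\theta=8^{1-r}G\le16\cdot8^{-r}\,\Gamma Q^*\le\eta\Gamma Q^*.$$

We output the resulting counts, since keeping the largest scores in each group can only help. The total number of probes is $O(2^rL^2\log^2p)$, and $2^r=O(K)$. ∎

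### B.2 Proof of Theorem 4.2

**Part (a).** Doignon's theorem (1973) states that *a finite family of convex sets in $\mathbb R^L$ has a common integer point if every subfamily of at most $2^L$ sets has one.*

Maintain a set $X$ of feasible count vectors, initially all of them, so $|X|\le(p+1)^L$. Consider the subsets of $X$ with more than $(1-2^{-L})|X|$ elements. Any $2^L$ of them intersect, so their convex hulls share an integer point $k$. This point is feasible, since it lies in the convex hull of $X$. Every closed halfspace containing $k$ contains at least $2^{-L}|X|$ points of $X$, since otherwise the remaining points would form one of our subsets.

With $L$ probes we obtain the objective at $k$ and a supergradient $g$, where $g_j$ is the $\max\{k_j,1\}$-th largest score of group $j$. Delete from $X$ all $k'$ with $g^\top(k'-k)\le0$. None of them is better than $k$. After $O(2^LL\log p)$ rounds $X$ is empty, and the best point evaluated is optimal.

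**Part (b).** The dual of the relaxation minimizes

$$S\lambda_1+F\lambda_2+\sum_i\big(I_i-\lambda_1-\lambda_2f(i)\big)_+$$

over $\lambda_1,\lambda_2\ge0$. A minimizer can be computed with $O(p)$ arithmetic operations and comparisons (Zemel, 1984). Let $D$ be the optimal value. If $D=0$, return the empty mask.

Put $\rho_i=I_i-\lambda_1-\lambda_2f(i)$ and $Z_0=\{i:\rho_i>0\}$. Every mask satisfies

$$D-Q(Z)=\sum_{i\in Z\triangle Z_0}|\rho_i|+\lambda_1(S-|Z|)+\lambda_2(F-f(Z)).\tag{11}$$

All terms are nonnegative when $Z$ is feasible.

As in Meng et al. (2024, Theorem 3.2), an optimal vertex of the relaxation has at most one fractional weight per group, and such weights have $\rho_i=0$. Dropping them gives

$$D-Q^*\le L\lambda_1+L_f\lambda_2\le\Gamma D.$$

In particular, $D\le2Q^*$. Set $\epsilon=\eta\Gamma D/(4L+4)$ and $M=\lceil(4L+4)/\eta\rceil$.

Split each group into two lists according to membership in $Z_0$, and view each list in order of increasing $|\rho_i|$. The tree learns two kinds of information.

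1. For each list and each $s=0,\dots,M$, it finds the longest prefix $E_s$ whose sum is at most $s\epsilon$. It splits at medians and recurses only into blocks that contain one of the $M+1$ cuts. At depth $d$, at most $\min\{2^d,M+1\}$ blocks of a list are active. Each split also needs $O(\log M)$ comparisons to distribute the cuts. The total is $O(p\log M)$ operations.
2. For every feasible mask, it rounds each of the last two terms of (11) up to a multiple of $\epsilon$, or learns that the term exceeds $M\epsilon$. This amounts to locating $\lambda_1/\epsilon$ and $\lambda_2/\epsilon$, each among at most $2^p(M+1)$ known numbers. Binary search takes $O(p+\log M)$ comparisons.

Define the *charge* of a feasible mask as follows. For each list, take the least $s\epsilon$ such that the part of $Z\triangle Z_0$ in that list lies in $E_s$. Add these amounts to the two rounded terms. If any of them would exceed $M\epsilon$, the charge is infinite. By (11), the charge is at least $D-Q(Z)$.

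Some optimal mask differs from $Z_0$ in a prefix of each list. For this mask, each of the at most $2L+2$ contributions to (11) is at most $\Gamma D\le M\epsilon$. Its charge is therefore at most $D-Q^*+(2L+2)\epsilon$.

All charges, in units of $\epsilon$, are determined by the path through the tree. So each leaf can be labeled with a feasible mask of least charge. Its error is at most

$$(2L+2)\epsilon=\eta\Gamma D/2\le\eta\Gamma Q^*,$$

and the depth is $O(p\log M)=O(p\log(2L/\eta))$. ∎
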